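# Regression with Stochastically Bounded Noises: The Global Minimax Risk to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with a fixed number $m$ of bounded coefficients and i.i.d. symmetric noises, about which only $\mathrm{Prob}(|\text{noise}|>\delta)\le\alpha$ is known. Huo and Ni showed that an M-estimate, RSBN, is locally asymptotically minimax in this model. We determine the global minimax prediction risk to second order, over all estimates and with the worst case taken at each sample size $n$. If the rows of the model matrix lie in the compact support of their nondegenerate limiting distribution, this risk is
$$\frac{m}{I_0}\left[1+\frac{2\sqrt2\,\pi\,\ell/(\delta\sqrt{I_0})+o(1)}{\sqrt{n\log n}}\right].$$
Here $I_0$ is the least Fisher information, and $\ell$ is the infimum of the standardized lengths of nonzero integer combinations of design points. The lower bound comes from rounded noises. The upper bound comes from a correction of RSBN built on Beurling's majorant. The maximal risk of uncorrected RSBN is asymptotically at least $1.44$ times the minimax risk.

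*Key words:* Regression, Global Minimax Risk, Second-Order Asymptotics, M-estimate, Beurling's Function, Lattice

## 1 Introduction

Suppose that the noises in a regression are symmetric, and that all we know about their size is $\mathrm{Prob}(|\text{noise}|>\delta)\le\alpha$. Huo and Ni proposed for this situation an M-estimate called *regression with stochastically bounded noises* (RSBN). Their Theorem 2.2 states that it is locally asymptotically minimax. Their Section 7.5 leaves global minimaxity open.

The global question has two readings. One may fix the noise distribution, let $n\to\infty$, and then maximize the asymptotic variance. For noises with a density, this version is covered by the theory of Huber (1964, 1974, 1981). Alternatively, one may maximize the actual risk at each $n$ and allow every estimate to compete. We treat the second version, for a fixed number of bounded coefficients and bounded, convergent designs.

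We find the minimax risk up to an error $o((n\log n)^{-1/2})$, including the exact constant of the term of order $(n\log n)^{-1/2}$. This constant depends on the arithmetic of the design. If the design points generate a lattice, it is proportional to the length of the shortest lattice vector. Otherwise it is zero. To our knowledge, neither the constant nor its dependence on the design has been identified before.

We also show that RSBN is not minimax in this sense, even to first order. The estimate that attains our bound widens and smooths the RSBN score, and then adds a small oscillating correction.

Section 2 states the results. Section 3 proves the main theorem, with two calculations deferred to the appendices. Section 4 examines RSBN itself. Examples and related work are discussed in Section 5, and Section 6 concludes.

## 2 Formulation and Main Theoretical Result

The model is
$$\mathbf y=A\mathbf x+\varepsilon,\qquad A=[a_1,\dots,a_n]^T\in\mathbf R^{n\times m}.$$

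**Condition 2.1 (stochastically bounded noises)** *The $\varepsilon_i$ are i.i.d. Their law $F$ is symmetric about $0$ and satisfies $F([-\delta,\delta])\ge1-\alpha$, where $\delta>0$ and $0<\alpha<1$ are given.*

We write $\mathcal F$ for this class of laws. Symmetry, which Huo and Ni also assume, identifies the intercept. No density or moment is required.

**Condition 2.2 (design)** *The dimension $m$ is fixed. There is a compactly supported probability measure $\mu$ on $\mathbf R^m$, with $\Sigma=\int aa^T\,d\mu(a)$ nonsingular, such that the rows $a_i$ lie in the support of $\mu$ and their empirical distribution converges weakly to $\mu$. The rows may depend on $n$.*

Let $\Lambda$ be the group of finite integer combinations of points in the support of $\mu$, and put
$$\ell=\inf\{(v^T\Sigma^{-1}v)^{1/2}:\ v\in\Lambda,\ v\ne0\}.$$
Then $\ell>0$ exactly when $\Lambda$ is a lattice.

We recall the ingredients of RSBN. Let $\lambda\in(0,\pi/2)$ solve $\alpha=\cos^3\lambda/(\lambda\sin\lambda+\cos\lambda)$. The least informative density $f_0$ is proportional to $\cos^2(\lambda t/\delta)$ on $[-\delta,\delta]$, and has exponential tails that make it continuously differentiable. It gives mass $1-\alpha$ to $[-\delta,\delta]$, and its Fisher information is
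$$I_0=\frac{4\lambda^2}{\delta^2}\cdot\frac{\lambda\sin\lambda}{\lambda\sin\lambda+\cos\lambda}.$$
The RSBN estimate minimizes $-\sum_i\log f_0(y_i-a_i^T\mathbf x)$.

Fix any $r_0>0$. The global minimax risk is
$$R_n=\inf_{\hat{\mathbf x}}\ \sup_{\|\mathbf x\|\le r_0}\ \sup_{F\in\mathcal F}\ E\|A(\hat{\mathbf x}-\mathbf x)\|^2,$$
where the infimum runs over all measurable estimates. A bound on $\mathbf x$ is needed for $R_n$ to be finite, because with probability $\alpha^n$ all the noises can be arbitrarily large.

**Theorem 2.3** *Under Conditions 2.1 and 2.2, as $n\to\infty$,*
$$R_n=\frac m{I_0}\left[1+\left(\frac{2\sqrt2\,\pi\,\ell}{\delta\sqrt{I_0}}+o(1)\right)\frac1{\sqrt{n\log n}}\right].\tag{2.1}$$
*The same holds if $\mathcal F$ is restricted to laws with infinitely differentiable densities.*

**Proposition 2.4** *Under the same conditions, the lower limit of the maximal risk of RSBN is at least*
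$$\frac m{I_0}\left(1-\frac{\lambda-\sin\lambda\cos\lambda}{4\lambda\sin^2\lambda}\right)^{-2}\ \ge\ \frac{36}{25}\cdot\frac m{I_0}.$$
*This remains true if RSBN is projected onto the parameter set, and if only laws with infinitely differentiable densities are allowed.*

## 3 Regression Achieving Second-Order Minimaxity

The proof of Theorem 2.3 is divided as follows.

- Preliminaries (Section 3.1): an identity for the score and a crude bound for M-estimates.
- Least favorable noises (Section 3.2): rounding gives the lower bound.
- A widened RSBN estimate (Section 3.3): its risk is given by the usual variance formula.
- Beurling's majorant (Section 3.4): the excess variance is bounded by one value of a band-limited function.
- A subsample fit (Section 3.5): we estimate that function along a short vector of $\Lambda$.
- The correction (Section 3.6): we use the fit to remove the excess.
- Concentrated noises (Section 3.7): we treat the remaining laws and complete the upper bound.

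### 3.1 Preliminaries

By rescaling, we take $\delta=1$. Put $b_i=(A^TA)^{-1/2}a_i$ and $u=(A^TA)^{1/2}\mathbf x$. Then
$$y_i=b_i^Tu+\varepsilon_i,\qquad \sum_ib_ib_i^T=\mathbf I,\qquad |b_i|\le Cn^{-1/2},$$
and the loss is $|\hat u-u|^2$. The parameter set is an ellipsoid $U$ whose semiaxes are of order $\sqrt n$.

Throughout, $n$ is large. Constants $c,C>0$ do not depend on $n$, $u$ or $F$. We write $\tilde O(r)$ for a quantity bounded by $Cr(\log n)^C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-j})$ for every $j$, uniformly in $u$ and $F$.

Projection onto $U$ does not increase the loss, and it bounds the loss by $Cn$. We may therefore compute the risk of a projected estimate on events that hold w.o.p., at a cost of $O(1/n)$.

Let $\psi=-f_0'/f_0$. It equals $2\lambda\tan\lambda t$ on $[-1,1]$ and is constant on each side of that interval. Put $J=2\lambda^2\sec^2\lambda$, and set $\psi'(\pm1)=J$. Direct calculation gives $2\psi'-\psi^2=2J\,1_{[-1,1]}-4\lambda^2\tan^2\lambda$. Since $\int\psi'f_0=\int\psi^2f_0=I_0$, this can be written as
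$$2\psi'-\psi^2=I_0+2J\{1_{[-1,1]}-(1-\alpha)\}.\tag{3.1}$$

Next, let $S$ be a nonrandom set of indices with $\frac\theta2\mathbf I\preceq\sum_Sb_ib_i^T\preceq2\theta\mathbf I$, where $1/n\le\theta\le1$. Let $\varphi$ be odd, nondecreasing and $n$-Lipschitz, with $|\varphi|\le1$. Suppose that, for some $\kappa>0$ and $t_0\le 1$,
$$E\varphi(\varepsilon_1+t)\ge\kappa t\quad(0\le t\le t_0),\qquad r:=\frac{3\log n}{\kappa\sqrt\theta}\le\frac{t_0}{\max_i|b_i|}.$$
Consider $\Psi(z)=\sum_Sb_i\varphi(\varepsilon_i-b_i^Tz)$. Hoeffding's inequality on a grid of polynomial size shows that w.o.p. $|\Psi-E\Psi|\le\sqrt\theta\log n$ on the sphere $|z|=r$. On that sphere,
$$z^T\Psi(z)\le-\kappa\theta r^2/2+r\sqrt\theta\log n<0.$$
Since $-\Psi$ is the gradient of a convex function, we obtain the following.

**Lemma 3.1** *Under these assumptions, w.o.p. every M-estimate with score $\varphi$ based on $S$ lies within distance $r$ of $u$.*

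Let $\chi(t)=\max\{-1,\min\{t,1\}\}$. By *Huber's estimate* we mean the one with score $\chi(t/2)$. For every $F\in\mathcal F$, this score has $\kappa=(1-\alpha)/2$ and $t_0=1$.

### 3.2 Least Favorable Noises

Suppose first that $\ell>0$. Put
$$p_*=2\pi\ell\sqrt{2/(nI_0\log n)},$$
and fix $0<\eta<1/8$. Choose $p$ so that $(1-1/n)/p$ is an integer and $p/p_*\to1-2\eta$. Let $d=1-1/n+p/2$.

Let $\xi_i$ be i.i.d. with density $g(t)=f_0(t/d)/d$, whose information is $I_g=I_0/d^2$. Let $\zeta_i$ be i.i.d., independent of the $\xi_i$, with a smooth symmetric density supported in $[-1/n,1/n]$. Writing $[\cdot]$ for rounding to the nearest point of $p\mathbf Z$, set
$$\varepsilon_i=[\xi_i]+\zeta_i.$$
If $|\xi_i|<d$, then $|\varepsilon_i|\le1$. Hence the law of $\varepsilon_i$ is in $\mathcal F$, and it has a smooth density.

Give $u$ the prior $N(0,n^{3/4}\mathbf I)$. Let $s$ be the representative of $u$, in a fixed fundamental domain, modulo the lattice
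$$\Gamma=\{z:\ v^T(A^TA)^{-1/2}z\in p\mathbf Z\ \text{ for all }v\in\Lambda\}.$$
Put $Y_i=b_i^Tu+\xi_i$. Since $b_i^T(u-s)\in p\mathbf Z$,
$$y_i=b_i^Ts+[Y_i-b_i^Ts]+\zeta_i .$$
Thus the data are a function of $(Y,s,\zeta)$. We may restrict attention to estimates with values in $U$, and for these the event $u\notin U$ contributes $O(1/n)$ to the Bayes risk. Therefore
$$R_n+O(1/n)\ \ge\ E|u-E(u|Y,s)|^2=E|u-E(u|Y)|^2-E|E(u|Y,s)-E(u|Y)|^2.$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of each coordinate from below by the reciprocal of the sum of the sample and prior informations. So the first term on the right is at least $m/(I_g+n^{-3/4})$. Appendix A shows that
$$E|E(u|Y,s)-E(u|Y)|^2=\tilde O(n^{-1/2-2\eta}).\tag{3.2}$$
Since $d^2=1+p+O(1/n)$, we get $R_n\ge(m/I_0)(1+p-o(p))$. Now let $\eta\downarrow0$.

If $\ell=0$, take $d=1-1/n$ and omit both the rounding and $s$. The van Trees inequality alone gives $R_n\ge m/I_0-O(n^{-3/4})$.

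**Lemma 3.2** *The right side of (2.1) is a lower bound for $R_n$, even when only laws with infinitely differentiable densities are allowed.*

### 3.3 A Widened RSBN Estimate

We turn to the upper bound. Fix $\ell_1>\ell$ and $0<\eta\le10^{-3}$; constants may depend on both. For the rest of Section 3, put
$$\Omega=\frac{\sqrt{(\frac12-12\eta)\,nI_0\log n}}{\ell_1},\qquad p=\frac{2\pi}\Omega,\qquad d=1+\frac p2,$$
$$\sigma=n^{-1/2+2\eta},\qquad L=n^{-1/2}(\log n)^2 .$$
We will construct an estimate with maximal risk at most $m(1+p)/I_0+\tilde O(n^{-1/2-\eta})$.

Divide the line into cells $[jL,(j+1)L)$, $j\in\mathbf Z$, and let $Q(F)$ be the largest mass that $F$ gives to a cell. Let $\mathcal G$ be the set of symmetric laws with $Q(F)\le4Ln^\eta$. Until Section 3.7, we analyze risks for $F\in\mathcal F\cap\mathcal G$ only.

Put $\gamma(t)=(1+|t-1|/\sigma)^{-2}+(1+|t+1|/\sigma)^{-2}$. A law in $\mathcal G$ gives mass at most $Cn^\eta\sigma$ to any interval of length $\sigma$, so
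$$\sup_t\int\gamma(x+t)\,dF(x)\le Cn^\eta\sigma\qquad(F\in\mathcal G).\tag{3.3}$$

Let $K$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Put
$$K_\sigma(t)=K(t/\sigma)/\sigma,\qquad \psi_d(t)=\psi(t/d)/d,\qquad \psi_n=\psi_d*K_\sigma .$$
Let $\tilde u$ be the M-estimate with score $\psi_n$ based on all the observations. Define
$$I_1=E\psi_n'(\varepsilon_1),\qquad I_2=E\psi_n(\varepsilon_1)^2,\qquad V=\frac{I_2}{I_1^2},\qquad Z=\frac1{I_1}\sum_ib_i\psi_n(\varepsilon_i).$$

The smoothing scale $\sigma$ exceeds the errors of the fitted values, so a Taylor expansion applies. It is carried out in Appendix B and gives the following.

**Lemma 3.3** *For $F\in\mathcal F\cap\mathcal G$, we have $I_1\ge c$. There is a random variable $X$, bounded by a fixed power of $n$, with $EX=mV+O(1/n)$, such that w.o.p.*
$$Z=\tilde O(1),\qquad \tilde u-u=Z+\tilde O(n^{-1/2}),\qquad|\tilde u-u|^2=X+\tilde O(n^{-1/2-\eta}).$$

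### 3.4 Beurling's Majorant and the Variance

Let $\mathcal B$ be the space of entire functions of exponential type at most $\Omega$ that are bounded on $\mathbf R$. Write $\|\cdot\|_\infty$ for the supremum on $\mathbf R$. We use two classical facts.

- Every $h\in\mathcal B$ satisfies $|h(z)|\le\|h\|_\infty e^{\Omega|\mathrm{Im}\,z|}$ and $\|h'\|_\infty\le\Omega\|h\|_\infty$ (Boas, 1954). In particular, an average of real translates of $h$ is in $\mathcal B$.
- Beurling's function $B$ is entire of exponential type $2\pi$. On $\mathbf R$ it satisfies $0\le B(t)-\mathrm{sgn}\,t\le2(\sin\pi t)^2/(\pi t)^2$ and $\int(B-\mathrm{sgn})=1$ (Vaaler, 1985).

Put $M(t)=\{1+B(-t/p)\}/2$. Then $M\ge1_{(-\infty,0]}$, and the difference has integral $p/2$. Define
$$H(t)=\int_t^\infty K_\sigma,\qquad k(t)=M(t-1)-H(t-d).$$
We have $k\in\mathcal B$ and $|k(t)|\le C(1+|t-1|/\sigma)^{-2}$.

The choice $d=1+p/2$ makes $\int k=0$. Consequently $k_1(t)=\int_{-\infty}^tk$ belongs to $\mathcal B$ and satisfies $|k_1(t)|\le C\sigma(1+|t-1|/\sigma)^{-1}$. Set
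$$T_F(t)=\int k(x+t)\,dF(x),\qquad G_F(t)=\int k_1(x+t)\,dF(x).$$
Both functions are in $\mathcal B$, and $G_F'=T_F$. Summing over intervals of length $\sigma$, and using $|k_1|\le C\sigma^2$ outside $[0,2]$, we find
$$\|T_F\|_\infty\le Cn^{-1/2+3\eta},\qquad\|G_F\|_\infty=\tilde O(n^\eta\sigma^2)=\tilde O(n^{-1+5\eta})\qquad(F\in\mathcal G).\tag{3.4}$$

We can now bound $V$. By symmetry and the majorant property,
$$\int(1_{[-d,d]}*K_\sigma)\,dF=2\int H(x-d)\,dF(x)-1\ \ge\ 1-\alpha-2T_F(0).$$
Jensen's inequality gives $\psi_n^2\le\psi_d^2*K_\sigma$. Hence (3.1), rescaled by $d$, yields
$$2I_1-I_2\ge d^{-2}\{I_0-4J\,T_F(0)\}>0.$$
Finally, $(I_1-I_2)^2\ge0$ implies $V\le1/(2I_1-I_2)$. Expanding with the help of (3.4), we arrive at the next lemma.

**Lemma 3.4** *For $F\in\mathcal F\cap\mathcal G$,*
$$V\le\frac{1+p}{I_0}+\frac{4J}{I_0^2}\,T_F(0)+O(n^{-1+6\eta}).$$

The term $T_F(0)$ is not negligible compared with $p$. The next two subsections remove it.

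### 3.5 A Subsample Fit along a Short Vector

By the definition of $\ell$, there are points $c_1,\dots,c_q$ in the support of $\mu$, possibly repeated, and signs $e_1,\dots,e_q$, such that $v=\sum_je_jc_j$ satisfies $0<v^T\Sigma^{-1}v<\ell_1^2$.

Let $\theta=n^{-12\eta}$. Fix a set $S$ of $\lceil\theta n\rceil$ indices whose rows have empirical distribution converging to $\mu$. A uniformly drawn subset has this property in probability, so a nonrandom choice exists. Then $\sum_Sb_ib_i^T=\theta(\mathbf I+o(1))$.

Let $S_j$ consist of the $i\in S$ for which $a_i$ lies in a small fixed open ball around $c_j$. We have $|S_j|\ge c|S|$. If the balls are small enough, every tuple $(i_1,\dots,i_q)\in S_1\times\dots\times S_q$ gives a vector
$$w=\sum_je_jb_{i_j}\qquad\text{with}\qquad cn^{-1/2}\le|w|\le\ell_1n^{-1/2}.\tag{3.5}$$
We write $\mathrm{ave}_w$ for the average over these tuples.

Let $\bar u$ be Huber's estimate based on $S$. Fix an enumerated countable dense subset of $\mathbf R^m\times\mathcal G$, with the weak topology on $\mathcal G$. Call a pair $(u',F')$ in this subset *compatible* if $|u'-\bar u|\le n^{7\eta}$ and
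$$\Big|\sum_{i\in S:\ b_i\in\mathcal H}\big\{k\big(e(y_i-b_i^Tu')+t\big)-T_{F'}(t)\big\}\Big|\le|S|\,n^{-5/8}\tag{3.6}$$
for all $e=\pm1$, all $|t|\le1$, and all open or closed half-spaces $\mathcal H$.

We select the first compatible pair for which $T_{F'}(0)$ is within $1/n$ of its supremum over compatible pairs. The selection uses only the observations in $S$. We analyze it in three steps.

(1) *Existence.* By Lemma 3.1, w.o.p. $|\bar u-u|\le n^{7\eta}/2$. Also, w.o.p.,
$$\Big|\sum_{i\in S:\ b_i\in\mathcal H}\big\{k(e\varepsilon_i+eb_i^Tz+t)-T_F(t+eb_i^Tz)\big\}\Big|\le\tfrac12|S|\,n^{-5/8}\tag{3.7}$$
simultaneously for all $e,t,\mathcal H$ as above and all $|z|\le2n^{7\eta}$.

Indeed, the summands are bounded, they are centered by symmetry, and by (3.3) their variances are at most $Cn^\eta\sigma$. Bernstein's tail inequality bounds each sum by $|S|\,\tilde O(n^{-3/4+8\eta})$. Half-spaces cut out polynomially many subsets of the rows, and $k$ is $C\Omega$-Lipschitz. A union bound over a polynomial grid therefore gives (3.7).

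Taking $z=0$, we see that $(u,F)$ meets both requirements for compatibility with half the tolerance. Since $k$ is bounded and Lipschitz, all pairs of the dense subset close enough to $(u,F)$ are compatible. So a pair $(u',F')$ is selected, and
$$T_{F'}(0)\ge T_F(0)-1/n.\tag{3.8}$$

(2) *Most rows fit.* Put $t_i=b_i^T(u-u')$, so that $|t_i|\le \tau:=Cn^{-1/2+7\eta}$. Fix $e$ and $|t|\le1$, and let $h(x)=T_F(t+ex)-T_{F'}(t)$. By (3.6) and (3.7), the sum of $h(t_i)$ over those $i\in S$ with $t_i$ in a given interval is at most $3|S|n^{-5/8}$ in absolute value.

We have $\|h^{(j)}\|_\infty\le C\Omega^j$ and $\Omega\tau=\tilde O(n^{7\eta})$. Hence the Taylor polynomial of $h$ of degree $N=\lceil n^{8\eta}\rceil$ is within $1/n$ of $h$ on $[-\tau,\tau]$. Split $[-\tau,\tau]$ into at most $N+1$ intervals on which this polynomial does not change sign. Adding the bounds for these intervals gives
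$$\frac1{|S|}\sum_S|h(t_i)|\le Cn^{-5/8+8\eta}.$$

Now define
$$r_i=\max_{e=\pm1}\ \sup_{|t|\le q\tau}|T_F(t+et_i)-T_{F'}(t)|.$$
Both $T_F$ and $T_{F'}$ are $\tilde O(n^{3\eta})$-Lipschitz. Use a grid in $t$ of mesh $n^{-0.55}$, which has $O(n^{0.05+7\eta})$ points. Since $\eta\le10^{-3}$,
$$\frac1{|S|}\sum_Sr_i=\tilde O\big(n^{-0.575+15\eta}+n^{-0.55+3\eta}\big)\le n^{-0.54}.\tag{3.9}$$

(3) *Passing to integer combinations.* For a given tuple, put $s_j=\sum_{l\le j}e_lt_{i_l}$. Then $s_0=0$ and $s_q=w^T(u-u')$. The definition of $r_i$ gives
$$|T_{F'}(s_j)-T_F(s_{j-1})|\le r_{i_j},\qquad|T_F(s_j)-T_{F'}(s_{j-1})|\le r_{i_j}.$$
Applying these alternately, we find that $T_{F'}(s_q)$ is within $\sum_jr_{i_j}$ of $T_F(0)$ if $q$ is odd, and of $T_{F'}(0)$ if $q$ is even. We average over tuples and use (3.8), (3.9) and $|S_j|\ge c|S|$.

**Lemma 3.5** *For $F\in\mathcal F\cap\mathcal G$, there is an event, determined by the observations in $S$ and holding w.o.p., on which a pair is selected and*
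$$\mathrm{ave}_w\,T_{F'}\big(w^T(u-u')\big)\ge T_F(0)-Cn^{-0.54}.$$

### 3.6 The Correction

For $h\in\mathcal B$ and real $s$, put
$$D_sh=\sum_{j\ge0}\frac{(-s/2)^j}{j!}h^{(2j)}.$$
The derivative bound for $\mathcal B$ gives
$$\|D_sh-h\|_\infty\le(e^{|s|\Omega^2/2}-1)\|h\|_\infty .\tag{3.10}$$
It also justifies termwise integration of Taylor series, which shows that
$$E\,D_sh(t+\xi)=D_{s-s'}h(t)\qquad\text{for }\xi\sim N(0,s').\tag{3.11}$$
Thus $D_s$ undoes Gaussian smoothing of variance $s$.

With the selected pair $(u',F')$, define
$$\Delta(z)=\mathrm{ave}_w\ \frac w{|w|^2}\,\big(D_{|w|^2/I_0}G_{F'}\big)\big(w^T(z-u')\big).$$
If there is no compatible pair, set $\Delta=0$. Let $\hat u_1$ be the projection onto $U$ of
$$\tilde u-\frac{2mJ}{I_0}\,\Delta(\tilde u).$$

By (3.5) and the choice of $\Omega$, we have $\exp\{|w|^2\Omega^2/(2I_0)\}\le n^{1/4-6\eta}$. Since $F'\in\mathcal G$, (3.4) and (3.10) give, for every sample,
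$$\sup_z|\Delta(z)|=\tilde O\big(n^{1/2}\,n^{1/4-6\eta}\,n^{-1+5\eta}\big)=\tilde O(n^{-1/4-\eta}).\tag{3.12}$$
Each differentiation multiplies this bound by at most $\Omega|w|\le C\sqrt{\log n}$. So (3.12) also holds for the first three derivatives of $\Delta$. Expanding the square and using Lemma 3.3, we obtain
$$E|\hat u_1-u|^2\le mV-\frac{4mJ}{I_0}\,E\{Z^T\Delta(u+Z)\}+\tilde O(n^{-1/2-\eta}).\tag{3.13}$$

If $V<1/I_0-n^{-6\eta}$, then by (3.12) the right side is less than $m/I_0$, which suffices. Otherwise Lemma 3.4 and (3.4) give
$$|V-1/I_0|\le n^{-6\eta},\tag{3.14}$$
and we evaluate the middle term of (3.13).

Write $Z=Z_S+Z'$, where $Z_S$ collects the terms with $i\in S$. By Hoeffding's inequality, w.o.p. $Z_S=\tilde O(n^{-6\eta})$. Condition on observations in $S$ for which this bound and Lemma 3.5 hold. Then $\Delta$ and $Z_S$ are fixed.

The function $z\mapsto(Z_S+z)^T\Delta(u+Z_S+z)$ has third derivatives at most $Cn^{-1/4}(1+|z|)$. Following Lindeberg, replace the independent summands of $Z'$, one at a time, by centered normal vectors with the same covariances. The expectation of this function changes by at most
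$$Cn^{-1/4}\sum_i|b_i|^3=O(n^{-3/4}).$$

After the replacement, $w^TZ'$ is normal with variance $s'=V|w|^2(1+O(\theta))$. Put $s=|w|^2/I_0$ and $t=w^T(u-u')+w^TZ_S$. Gaussian integration by parts and (3.11) show that the contribution of $w$ equals
$$\frac{w^TZ_S}{|w|^2}\,D_{s-s'}G_{F'}(t)+\frac{s'}{|w|^2}\,D_{s-s'}T_{F'}(t).\tag{3.15}$$

By (3.14) and the bound on $Z_S$, the three quantities $|s-s'|\Omega^2$, $\Omega|w^TZ_S|$ and $s'/|w|^2-1/I_0$ are all $\tilde O(n^{-6\eta})$. By (3.4) and (3.10), the first term of (3.15) is therefore
$$\tilde O(n^{1/2-6\eta}\,n^{-1+5\eta})=\tilde O(n^{-1/2-\eta}),$$
and the second is
$$I_0^{-1}T_{F'}\big(w^T(u-u')\big)+\tilde O(n^{-1/2-3\eta}).$$
Averaging over $w$ and applying Lemma 3.5, we get
$$E\{Z^T\Delta(u+Z)\}\ge T_F(0)/I_0-\tilde O(n^{-1/2-\eta}).$$
When this bound and Lemma 3.4 are inserted in (3.13), the terms in $T_F(0)$ cancel.

**Lemma 3.6** *Uniformly over $u\in U$ and $F\in\mathcal F\cap\mathcal G$,*
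$$E|\hat u_1-u|^2\le\bar R:=\frac{m(1+p)}{I_0}+Cn^{-1/2-\eta}(\log n)^C .$$

### 3.7 Concentrated Noises

Now let $F\in\mathcal F$ be arbitrary, and write $Q=Q(F)$. Condition 2.1 implies $Q\ge cL$. When $Q$ is large, we use the concentration of $F$ to estimate $u$ more accurately.

Compute the residuals of Huber's estimate based on all the observations. Let $\hat Q$ be the largest fraction of residuals in one cell, and let $\hat s$ be the left end of such a cell. Two facts hold w.o.p.

- By Lemma 3.1, each residual is within $L$ of the corresponding noise.
- The fraction of noises in each cell is within $Q/20$ of the mass of the cell. This follows from Bernstein's tail inequality, since $nQ\ge c\sqrt n$. For the union bound, merge the cells of mass below $Q/100$ into $O(1/Q)$ groups of mass at most $Q/50$.

Comparing each cell with its two neighbors, we conclude that w.o.p.
$$Q/4\le\hat Q\le4Q,\qquad F([\hat s-2L,\hat s+2L])\ge Q/10.\tag{3.16}$$

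Let $\hat u_2$ be the projection onto $U$ of the full-sample M-estimate with score $\varphi_{\hat s}$, where
$$\varphi_s(t)=\frac12\Big\{\chi\Big(\frac{t-s}{3L}\Big)+\chi\Big(\frac{t+s}{3L}\Big)\Big\}.$$
Only $O(1/Q)$ points $s\in L\mathbf Z$ satisfy the second relation in (3.16). For each of them, Lemma 3.1 applies with $\kappa=Q/(60L)$ and $t_0=L$. By a union bound, w.o.p.
$$|\hat u_2-u|\le C(L/Q)\log n.\tag{3.17}$$

The final estimate is
$$\hat u=(1-\nu)\hat u_1+\nu\hat u_2,\qquad\nu=\min\Big\{1,\Big(\frac{\hat Q}{Ln^\eta}\Big)^{1/\eta}\Big\}.$$
Let $\nu_0$ be the nonrandom number obtained by replacing $\hat Q$ with $Q/4$ in the definition of $\nu$. By (3.16), w.o.p. $\nu_0\le\nu\le16^{1/\eta}\nu_0$.

If $F\notin\mathcal G$, then $\nu_0=1$, and the risk is $\tilde O(n^{-2\eta})$ by (3.17). If $F\in\mathcal G$, convexity of the loss and Lemma 3.6 give
$$E|\hat u-u|^2\le(1-\nu_0)\bar R+C\nu_0\Big(\frac{L\log n}Q\Big)^2+O(1/n).$$
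When $Q\ge L(\log n)^2$, the middle term is at most $\nu_0\bar R$. When $Q<L(\log n)^2$, we have $\nu_0=\tilde O(1/n)$, and so the middle term is $\tilde O(1/n)$.

**Lemma 3.7** *The maximal risk of $\hat u$ over $U\times\mathcal F$ is at most $m(1+p)/I_0+\tilde O(n^{-1/2-\eta})$.*

By the definition of $p$,
$$\limsup_n\sqrt{n\log n}\,\Big(\frac{I_0R_n}m-1\Big)\le\frac{2\pi\ell_1}{\sqrt{(\frac12-12\eta)I_0}}.$$
Let $\eta\downarrow0$ and $\ell_1\downarrow\ell$. Together with Lemma 3.2, this proves Theorem 2.3. □

## 4 The Maximal Risk of RSBN

We prove Proposition 2.4, again with $\delta=1$. Define $\beta$ by $(\alpha+\beta)\psi(1)^2=I_0$. The formulas of Section 2 give
$$\beta=\frac{\cos^2\lambda\,(\lambda-\sin\lambda\cos\lambda)}{\sin\lambda\,(\lambda\sin\lambda+\cos\lambda)}>0.$$
Also $\alpha+\beta<1$, because $I_0=\int\psi^2f_0<\psi(1)^2$.

Let $F$ put mass $\alpha/2$ at each of $\pm2$, mass $\beta/2$ at each of $\pm1$, and the rest at $0$. Then $F\in\mathcal F$ and $E\psi^2=I_0$. By (3.1), $E\psi'=I_0$ as well. However, a small shift moves one of the atoms $\pm1$ into the region where $\psi$ is constant. Hence
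$$E\psi(\varepsilon_1-t)=-(I_0-\beta J/2)\,t+O(t^2).$$
The slope $I_0-\beta J/2$ is positive, since $\beta J\le E\psi'=I_0$.

Take $u=0$. Since $\psi$ is Lipschitz, uniformly for bounded $z$,
$$\sum_ib_i\psi(\varepsilon_i-b_i^Tz)=\sum_ib_i\psi(\varepsilon_i)-(I_0-\beta J/2)z+O_{L^2}(n^{-1/2}).$$
Integrating in $z$ gives a quadratic approximation of the convex RSBN objective. The usual convexity argument (Pollard, 1991) and the central limit theorem then show that the estimate of $u$ converges in law to
$$N\big(0,\ I_0(I_0-\beta J/2)^{-2}\,\mathbf I\big).$$

Projection onto $U$ does not change this limit. Nor does replacing $\varepsilon_i$ by $(1-1/n)\varepsilon_i+\zeta_i$, with $\zeta_i$ as in Section 3.2. That replacement gives a law in $\mathcal F$ with a smooth density, and it changes the sum above by $O(n^{-1/2})$.

Finally, concavity of the sine gives
$$\frac{\beta J}{2I_0}=\frac{\lambda-\sin\lambda\cos\lambda}{4\lambda\sin^2\lambda}=\frac1{2\lambda}\int_0^\lambda\frac{\sin^2t}{\sin^2\lambda}\,dt\ \ge\ \frac1{2\lambda}\int_0^\lambda\frac{t^2}{\lambda^2}\,dt=\frac16 .$$
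Fatou's lemma completes the proof. □

## 5 Discussion

### 5.1 The Role of the Design

The constant $\ell$ is easy to compute for standard designs.

(1) For location, $\ell=1$.

(2) For a one-way layout with limiting group proportions $\pi_1,\dots,\pi_m$, we have $\ell=(\max_j\pi_j)^{-1/2}$.

(3) For a straight line with intercept, fitted at $N\ge4$ equally spaced and equally replicated levels, $\ell=\{12/(N^2-1)\}^{1/2}$.

(4) If the support of $\mu$ is infinite, then $\ell=0$. The same holds for a straight line with intercept fitted at the levels $0,1,\sqrt2$.

Rounding to $p\mathbf Z$ lets a noise of scale $\delta+p/2$ satisfy the constraint at $\delta$, which raises the risk by a relative amount of about $p/\delta$. In exchange, it reveals the coefficients modulo a lattice. The shortest vector of $\Lambda$ determines how coarse the rounding can be before this information outweighs the increase. The upper bound shows that no other law in $\mathcal F$ is less favorable at this order.

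### 5.2 Other Theoretical Results

The density $f_0$ and the first-order constant $1/I_0$ are classical. Huber (1974) minimized Fisher information among distribution functions passing through given points. The present class also appears, under the name of approximately finite distributions, in the literature on robust identification; see Polyak and Tsypkin (1980) and Shevlyakov and Vilchevski (2002). Identity (3.1) is an instance of Huber's saddle point condition. It bounds the asymptotic variance of RSBN by $1/I_0$ at every fixed density in $\mathcal F$. Proposition 2.4 shows that the convergence behind this bound is not uniform.

For essentially the same noise class, d'Orsi, Novikov, and Steurer (2021) obtained error bounds that are optimal up to constant factors and allow growing dimension. Donoho and Montanari (2015) found the minimax tuning of Huber's estimate for contaminated normal noises when $m$ is proportional to $n$. Theorem 2.3 concerns fixed dimension, where it gives both the leading constant and the next one.

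Second-order results are known in other settings. Bickel (1981) treated a bounded normal mean, where the second term comes from the parameter set. Ruckdeschel (2010) expanded the maximal mean squared error of given M-estimates on shrinking contamination neighborhoods. Our second term comes from the noise constraint, and it is optimal over all estimates.

Several of our tools are borrowed. Comparing distribution functions through band-limited kernels, with lattice laws as the extreme case, goes back to Esseen (1945) and to Beurling and Selberg (see Vaaler, 1985). Evaluating a correction by Gaussian integration by parts is the method of Stein (1981). The selection rule (3.6) is a minimum distance rule in the spirit of Yatracos (1985).

### 5.3 Limitations

The estimate $\hat u$ is designed to establish (2.1). We make no claim about its computational cost or its behavior at moderate sample sizes. When $\ell=0$, the theorem gives $R_n-m/I_0=o((n\log n)^{-1/2})$, but not the exact order of this difference.

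## 6 Conclusion

For symmetric stochastically bounded noises, bounded coefficients, and bounded convergent designs of fixed dimension, we have determined the global minimax risk to second order. RSBN does not attain it, but a widened and corrected version does. The second-order constant depends on the design only through $\ell$, and it vanishes exactly when the design points do not generate a lattice.

## A Details for Proving (3.2)

We use the notation of Section 3.2. Put $\rho_g=-\log g$, $\psi_g=\rho_g'$, and
$$h(z)=\sum_i\{\rho_g(\xi_i-b_i^Tz)-\rho_g(\xi_i)\}+\frac{|u+z|^2-|u|^2}{2n^{3/4}} .$$
This function is convex, and $h(0)=0$. Write a generic parameter value as $u+z$. Given $Y$, the posterior has density proportional to $e^{-h(z)}$ on $\mathbf R^m$. Given $(Y,s)$, it has weights proportional to $e^{-h(z)}$ on $z\in\Gamma$.

Let $Z_g=I_g^{-1}\sum_ib_i\psi_g(\xi_i)$. W.o.p., $|Z_g|\le\log n$ and $|u|\le n^{3/8}\log n$.

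Since $g$ is bounded and $\psi_g'$ has bounded variation, $E\psi_g(\xi_1-t)=-I_gt+O(t^2)$. Each increment $b_i\{\psi_g(\xi_i-b_i^Tz)-\psi_g(\xi_i)\}$ is $O(|z|/n)$. Apply Hoeffding's inequality to their sum on a polynomial grid, and integrate the resulting expansion of $\nabla h$. W.o.p.,
$$h(z)=h_0(z)+\tilde O(n^{-3/8})\quad\text{for }|z|\le(\log n)^2,\qquad h_0(z)=\tfrac12I_g\big(|z-Z_g|^2-|Z_g|^2\big).$$

By convexity, both $h$ and $h_0$ exceed $c|z|(\log n)^2$ outside this ball. Moreover, $\sqrt{\log n}\,\Gamma$ converges to a fixed lattice. So the exterior of the ball contributes $O(1/n)$ to the integrals of $(1+|z|)e^{-h}$ and $(1+|z|)e^{-h_0}$, and to the corresponding sums over $\Gamma$. On the other hand, $\int e^{-h_0}\ge c$.

Let $\phi$ be the $N(Z_g,I_g^{-1}\mathbf I)$ density, which is proportional to $e^{-h_0}$. Let $\mathrm{vol}(\Gamma)$ be the volume of a fundamental domain. Poisson summation gives
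$$\mathrm{vol}(\Gamma)\sum_{z\in\Gamma}\phi(z)=1+O(\epsilon_n),\qquad\mathrm{vol}(\Gamma)\sum_{z\in\Gamma}(z-Z_g)\phi(z)=O(\epsilon_n),$$
where
$$\epsilon_n=\sum_{\omega}(1+|\omega|)e^{-|\omega|^2/(2I_g)}$$
and $\omega$ runs over the nonzero points of $(2\pi/p)(A^TA)^{-1/2}\Lambda$.

The least length $\omega_0$ of these points satisfies
$$\frac{\omega_0^2}{2I_g}=(1+o(1))\frac{\log n}{4(1-2\eta)^2}.$$
By a packing argument, at most $(2j+1)^m$ of them have length at most $j\omega_0$. Since $1/\{4(1-2\eta)^2\}>1/4+\eta$, we get $\epsilon_n=O(n^{-1/4-\eta})$.

It follows that w.o.p. both posterior means equal $u+Z_g+\tilde O(n^{-1/4-\eta})$. By Jensen's inequality, their fourth moments are at most $E|u|^4=O(n^{3/2})$. The Cauchy–Schwarz inequality then makes the exceptional event negligible, and (3.2) follows. □

## B Details for Proving Lemma 3.3

We use the notation of Section 3.3. The density $K$ is analytic, so it has positive mass on $[1,2]$. Since $\psi_d'\ge c$ on $[-1,1]$, we get $\psi_n'\ge c$ on $[-1-\sigma,1+\sigma]$. Hence $I_1\ge c$. Lemma 3.1, applied to a constant multiple of $\psi_n$ with $t_0=\sigma$, shows that w.o.p. $z=\tilde u-u=O(\log n)$.

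The function $\psi_d$ is continuous. Its first three derivatives are bounded away from the points $\pm d$, where the first two have bounded jumps. Therefore
$$|\psi_n|+|\psi_n'|\le C,\qquad|\psi_n''|\le C(1+\gamma/\sigma),\qquad|\psi_n'''|\le C(1+\gamma/\sigma^2).$$

Put $W=I_1^{-1}\sum_ib_ib_i^T\{\psi_n'(\varepsilon_i)-I_1\}$. Taylor expansion of the estimating equation gives
$$0=Z-z-Wz+\frac1{2I_1}\sum_ib_i(b_i^Tz)^2\psi_n''(\varepsilon_i)+\mathrm{Rem}.$$
The following bounds hold w.o.p.

- By Hoeffding's inequality, $Z=\tilde O(1)$ and $W=\tilde O(n^{-1/2})$.
- The tensor $\sum_ib_i^{\otimes3}\psi_n''(\varepsilon_i)$ is centered, because $\psi_n''$ is odd. Its summands are $O(1/n)$, and by (3.3) its entries have variance $O(n^{-2+\eta}/\sigma)$. By Bernstein's tail inequality, it is $\tilde O(n^{-3/4})$.
- By (3.3) and the same inequality, $\sum_i\gamma(\varepsilon_i)\le Cn^{1+\eta}\sigma$. We have $|b_i^Tz|\le\sigma$, and a shift of this size changes $\gamma$ by a factor of at most $4$. Thus
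$$\mathrm{Rem}=\tilde O\big(n^{-2}(n+n^{1+\eta}/\sigma)\big)=\tilde O(n^{-1/2-\eta}).$$

Hence $z=Z-WZ+\tilde O(n^{-1/2-\eta})$. This gives both expansions in the lemma, with $X=|Z|^2-2Z^TWZ$, which is bounded by a fixed power of $n$.

Finally, $E|Z|^2=mV$. The product $Z^TWZ$ is a triple sum of centered factors, so only terms with three equal indices have nonzero expectation. These contribute $O(\sum_i|b_i|^4)=O(1/n)$. □
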